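# Singleton Turnpikes under Quantized Controls: Arithmetic Criteria and Sharp Deviation Bounds

Claude

*Autonomous unpublished manuscript*

Zaslavski proved that a singleton turnpike survives small time-dependent perturbations of the objective function and the constraint set, provided that every transition near the turnpike remains admissible. We study what happens when the admissible transitions only form an arbitrarily fine lattice, $x_{t+1}-Ax_t\in h\mathbb Z^d$. We determine all real matrices $A$ for which stability persists for every system that satisfies his assumptions with turnpike $0$. The answer is arithmetic. For a scalar $a$, stability with a free endpoint holds exactly when $a$ is an integer or $|a|$ is a Pisot number. Stability with fixed endpoints fails exactly when $a$ is algebraic and has another conjugate on the unit circle. For the quadratic free endpoint problem without state constraints, we also find the largest midpoint deviation that a perturbation of size $\delta$ can cause on a fine lattice over a horizon $2N$. Its order is $\sqrt\delta$, $\sqrt\delta\log N$ or $\sqrt{\delta N}$, according to the arithmetic type of $A$.

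## 1 Preliminaries and Main Results

Let $X\subset\mathbb R^d$ be compact, let $\Omega\subset X\times X$ be closed, and let $v:X\times X\to\mathbb R$ be bounded and upper semicontinuous. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm. A sequence whose steps $(x_t,x_{t+1})$ lie in $\Omega$ is an $(\Omega)$-program. We use the assumptions of [9, Chap. 2], with the turnpike at the origin.

**(A1)** There is a ball $B=\{x\in\mathbb R^d:|x|\le\lambda\}$, $\lambda>0$, with $B\times B\subset\Omega$, and $v$ is continuous at $(0,0)$.

**(A2)** There is $\bar c>0$ such that $\sum_{t=0}^{T-1}v(x_t,x_{t+1})\le Tv(0,0)+\bar c$ for all $(\Omega)$-programs $\{x_t\}_{t=0}^T$.

**(A3)** If $\sum_{t=0}^{T-1}v(x_t,x_{t+1})-Tv(0,0)$ is bounded in $T$ along an infinite $(\Omega)$-program, then $x_t\to0$.

The stability theorems of [9, Chap. 2] require each perturbed constraint set to contain $B\times B$. This is condition (2.4) there. It allows a program near the turnpike to jump exactly onto any other such program. It is lost when the control of a linear system comes in indivisible units, however small.

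Fix a real $d\times d$ matrix $A$ and set
$$\Gamma_h=\{(x,y)\in\mathbb R^d\times\mathbb R^d:\ y-Ax\in h\mathbb Z^d\}.$$
From any point, one step in $\Gamma_h$ reaches any prescribed point up to an error $h\sqrt d/2$. We call this *rounding*.

A *$\delta$-perturbation* on $[0,T]$ consists of a number $h\in(0,\delta/\sqrt d]$, functions $u_t$ with $\|u_t-v\|\le\delta$, and sets $\Omega_t\subset X\times X$, $0\le t<T$, such that
$$\operatorname{dist}(p,\Omega)\le\delta\ \text{ for all }p\in\Omega_t,\qquad \Gamma_h\cap(B\times B)\subset\Omega_t\subset\Gamma_h. \tag{1.1}$$
A *program* of the perturbation is a sequence $\{x_t\}_{t=0}^T$ with $(x_t,x_{t+1})\in\Omega_t$. Its *value* is $\sum_t u_t(x_t,x_{t+1})$.

In the *fixed endpoint problem*, the *competitors* of $x$ are the programs with the same initial and terminal points. In the *free endpoint problem*, they are the programs with the same initial point. A program is *$M$-optimal* if no competitor exceeds its value by more than $M$, and *optimal* if this holds with $M=0$. It is *$l$-accessible* if it has a competitor $y$ with
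$$|y_t|\le\delta\quad\text{for } l\le t\le T-l. \tag{1.2}$$
The endpoint conditions of [9] provide such a competitor with $y_t=0$ in this range.

We say that $A$ has property $(S_{\rm fix})$, respectively $(S_{\rm free})$, if the following holds for the fixed, respectively free, endpoint problem.

> For all $X,\Omega,v,B$ satisfying (A1)–(A3), all $\epsilon,M>0$ and every natural number $l$, there are $\delta>0$ and a natural number $L$ with the following property. Let $T>2L$, and let $x$ be an $l$-accessible $M$-optimal program of a $\delta$-perturbation on $[0,T]$. Then:
>
> (a) $\operatorname{Card}\{t:|x_t|>\epsilon\}\le L$.
>
> (b) If, in addition, each segment of $x$ with $L$ steps is $\delta$-optimal between its endpoints, then $|x_t|\le\epsilon$ for $L\le t\le T-L$.

Assertion (a) is the conclusion of Theorems 2.4 and 2.5 of [9], and (b) is the main conclusion of Theorems 2.2, 2.3, 2.7 and 2.8. The last four theorems also exclude a boundary layer at an endpoint close to the turnpike. We omit that clause, since it can fail even under $(S_{\rm fix})$; see Remark 8.1.

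Let $V\subset\mathbb R^d$ be the $\mathbb Q$-linear span of $\bigcup_{j\ge0}A^j\mathbb Z^d$. The kernel $H$ of the natural map $V\otimes_{\mathbb Q}\mathbb C\to\mathbb C^d$ is invariant under $A\otimes1$. We call the eigenvalues of $A\otimes 1$ on $H$ the *hidden eigenvalues* of $A$. A rational matrix has none. If $d=1$ and $A=a$ is algebraic, they are the Galois conjugates of $a$ other than $a$. A transcendental $a$ has none.

**Theorem 1.1** *The matrix $A$ has property $(S_{\rm fix})$ if and only if no hidden eigenvalue has modulus one.*

**Theorem 1.2** *The matrix $A$ has property $(S_{\rm free})$ if and only if*

**(P)** *all eigenvalues of $A$ are algebraic integers, and all hidden eigenvalues have modulus less than one.*

For $d=1$, condition (P) says that $a\in\mathbb Z$ or $|a|$ is a Pisot number. Thus free endpoint stability holds for the golden ratio and fails for $\sqrt2$.

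When either criterion is violated, both (a) and (b) fail for exactly optimal programs that have a competitor vanishing at all $t\ge1$. The failure occurs in perturbations of the *model system*
$$X=\{x:|x|\le1\},\qquad \Omega=X\times X,\qquad v(x,y)=-|y|^2, \tag{1.3}$$
with a suitable $\lambda$.

Turnpikes with integer controls were studied by Faulwasser and Murray [3], who treat a fixed problem under strict dissipativity and exponential reachability. Here the problem is perturbed and the bounds must be uniform in $h$. Reachable sets of quantized systems were studied in [1, 2], and Chitour and Piccoli [2] showed that Pisot numbers obstruct their density.

The closest arithmetic precedent is [4, 5]: parallel addition in an algebraic base of modulus greater than one is possible exactly when no conjugate has modulus one. Our use of a conjugate as a conserved quantity follows that work. To our knowledge, these conditions have not previously been connected with turnpike stability.

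## 2 Extensions

The next result measures the loss of stability. Consider sequences $x_0=0,x_1,\dots,x_{2N}$ in $\mathbb R^d$ with steps in $\Gamma_h$ and no state constraint. Let $\Delta(N,\delta,h)$ be the supremum of $|x_N|$ over those which are optimal in the free endpoint problem for some functions $u_t$ satisfying
$$\sup_{x,y}\big|u_t(x,y)+|y|^2\big|\le\delta.$$

**Theorem 2.1** *Set $g(N)=\sqrt N$ if $A$ has a transcendental eigenvalue. Otherwise set $g(N)=\log N$ if some hidden eigenvalue has modulus one, and $g(N)=1$ if none does. There are $c,C>0$, depending only on $A$, such that*
$$c\sqrt\delta\,g(N)\le\Delta(N,\delta,h)\le C\sqrt\delta\,g(N)$$
*for all $N\ge2$, $\delta>0$ and $0<h\le c\sqrt\delta$.*

The lower bound does not improve as $h\to0$. For $d=1$ the three theorems give the following table.

| coefficient $a$ | $(S_{\rm fix})$ | $(S_{\rm free})$ | $g(N)$ |
|---|---|---|---|
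| integer, or $\pm$ a Pisot number | yes | yes | $1$ |
| algebraic with another conjugate on the unit circle, e.g. a Salem number | no | no | $\log N$ |
| any other algebraic number, e.g. $\sqrt2$ or $3/2$ | yes | no | $1$ |
| transcendental | yes | no | $\sqrt N$ |

In the last row, $(S_{\rm fix})$ holds simply because a program is determined by its endpoints.

The counterexamples behind these theorems use discontinuous functions $u_t$, as [9] permits. For scalar coefficients, instability also occurs with an unperturbed objective, or with a smooth perturbation.

**Theorem 2.2** *Let $d=1$ and $|a|>1$. Suppose that $a$ is transcendental or has another conjugate of modulus greater than one. For each natural number $n$ and all sufficiently small $h$ there is $x_0\in[-h,h]$ with the following property. For all sufficiently large $T$, every solution of*
$$\sum_{t=1}^Tx_t^2\to\min,\qquad x_{t+1}-ax_t\in h\mathbb Z,\quad |x_t|\le1,$$
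*starting at $x_0$ satisfies $|x_t|>1/2$ for at least $n$ values of $t$.*

If $|a|$ is a Pisot number, Theorem 1.2 bounds the number of such $t$ uniformly in $x_0$, $T$ and small $h$.

**Theorem 2.3** *Let $d=1$, and let $a$ be algebraic with another conjugate of modulus one. There are $c,C>0$ such that, for all large $N$ and all $h>0$, one can choose targets $|b_t|\le Ch$ for which the problem*
$$\sum_{t=1}^{2N}(x_t-b_t)^2\to\min,\qquad x_{t+1}-ax_t\in h\mathbb Z,\quad x_0=x_{2N}=0,$$
*has a unique solution, and this solution satisfies*
$$ch\sqrt{\log N}\le|x_N|\le\max_t|x_t|\le Ch\sqrt{\log N}.$$

With $h=1/(C\sqrt{\log N})$, the solution lies in $[-1,1]$. As $N\to\infty$, the mesh and the targets tend to zero while $|x_N|\ge c/C$. We do not claim that $\sqrt{\log N}$ is the largest order attainable with such targets.

## 3 Three Lemmata

Let $S$ be the shift $(Sz)_t=z_{t+1}$ on two-sided sequences. We identify a finitely supported sequence $z$ with the Laurent polynomial $\sum_t z_ts^{-t}$, so that $S$ becomes multiplication by $s$.

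A *loop* is a finitely supported sequence $z:\mathbb Z\to\mathbb R^d$ for which $(S-A)z$ is $\mathbb Z^d$-valued. Two programs with common endpoints differ by $h$ times a loop.

**Lemma 3.1** *There are an integer $k\in[0,d]$ and a real $d\times k$ polynomial matrix $Q(s)$ of rank $k$ such that $P(s)=(s-A)Q(s)$ has integer coefficients and the following hold.*

*(i) The loops are the sequences $Q(S)r$ with $r:\mathbb Z\to\mathbb Z^k$ finitely supported.*

*(ii) The hidden eigenvalues are the numbers $\omega\in\mathbb C$ with $\operatorname{rank}Q(\omega)<k$.*

*(iii) We have $k=d$ if and only if all eigenvalues of $A$ are algebraic. If they are all algebraic integers, then $\det P$ has leading coefficient $\pm1$.*

*Proof* Consider the evaluation map $\sum s^jn_j\mapsto\sum A^jn_j$. Division by $s-A$ shows that its kernel in $\mathbb C[s]^d$ is $(s-A)\mathbb C[s]^d$, and likewise over $\mathbb R$. Its kernel $K$ in $\mathbb Q[s]^d$ is a free $\mathbb Q[s]$-module of some rank $k\le d$, and $\mathbb Q[s]^d/K\cong V$.

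Choose an integer polynomial matrix $P$ whose columns form a basis of $K$, minimizing the greatest common divisor of the coefficients of its $k\times k$ minors. Suppose that a prime $p$ divides this number. Then the columns are dependent modulo $p$, and the Euclidean algorithm in $\mathbb F_p[s]$ produces a zero column by elementary column operations. Lift these operations to $\mathbb Z[s]$ and divide that column by $p$. This contradicts minimality.

So $P$ has rank $k$ modulo every prime. Clearing denominators and reducing modulo a prime factor of the least common denominator, we obtain
$$r\in\mathbb Q[s]^k,\ Pr\in\mathbb Z[s]^d\ \Longrightarrow\ r\in\mathbb Z[s]^k. \tag{3.1}$$

Put $Q=(s-A)^{-1}P$. After a translation, a loop $z$ is a polynomial, and $(s-A)z$ is an element of $K$ with integer coefficients. Hence (3.1) gives $z=Qr$ with $r$ integer. The converse is clear, and (i) follows.

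Next,
$$H\cong(s-A)\mathbb C[s]^d/P\mathbb C[s]^k\cong\mathbb C[s]^d/Q\mathbb C[s]^k.$$
By the Smith normal form, the eigenvalues of $s$ on the last module are the points where the rank of $Q$ drops. This proves (ii).

If $k=d$, then $\det P$ is a nonzero integer polynomial vanishing at the eigenvalues of $A$. Conversely, if these are algebraic, then $f(A)=0$ for some nonzero $f\in\mathbb Z[s]$, which can be taken monic if they are algebraic integers. The columns of $fI$ lie in $K$, so $k=d$. By (3.1), $\det P$ divides $f^d$ in $\mathbb Z[s]$. This proves (iii). ∎

From now on, $D$ is a fixed natural number greater than $\deg Q$. The next lemma replaces the exact jumps of [9]. Its method, inversion on the unit circle followed by truncation, is familiar from algebraic dynamics [8].

**Lemma 3.2** *Suppose that no hidden eigenvalue has modulus one, and let $R,\eta>0$. There are an integer $m>D$ and $\eta'\in(0,\eta)$ with the following property. Let $h>0$, and let $z$ be a sequence with $\sup_t|z_t|\le R$ for which $(S-A)z$ is $h\mathbb Z^d$-valued. Assume that either*

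*(i) $z$ is finitely supported, or*

*(ii) condition (P) holds and $z_t=0$ for all sufficiently negative $t$.*

*If $|z_t|\le\eta'$ for $|t-\alpha|\le m$, then there is a sequence $z'$ such that $(S-A)z'$ is $h\mathbb Z^d$-valued and*
$$z'_t=0\ \ (t\le\alpha-D),\qquad |z'_t|\le\eta\ \ (\alpha-D\le t\le\alpha),\qquad z'_t=z_t\ \ (t\ge\alpha).$$

*Proof* If $k=0$, only case (i) is possible, and $z=0$. Let $k\ge1$. The rational matrix
$$G(s)=\big(Q(1/s)^{\top}Q(s)\big)^{-1}Q(1/s)^{\top}$$
has no pole on the unit circle and satisfies $GQ=I$. Its Laurent expansion $\sum G_js^j$ near the circle has summable coefficients. Set $r=G(S)z$. We claim that $z=Q(S)r$ and that $r$ is $h\mathbb Z^k$-valued.

In case (i), this follows from Lemma 3.1(i). In case (ii), $k=d$ and $G=Q^{-1}$, so $z=Q(S)r$. Since $G$ has no pole in $1\le|s|<\infty$, its expansion contains only finitely many positive powers. Hence $r_t=0$ for all sufficiently negative $t$. The sequence
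$$(\det P)(S)\,r=(\operatorname{adj}P)(S)\,(S-A)z$$
is $h\mathbb Z^d$-valued, and $\det P$ has leading coefficient $\pm1$. The claim follows by induction on $t$.

Put $z'=Q(S)(r\mathbf 1_{[\alpha,\infty)})$. Only the bound on $z'$ needs checking. For $|t-\alpha|\le D$,
$$|r_t|\le\eta'\sum_j|G_j|+R\sum_{|j|>m-D}|G_j|,$$
where $|G_j|$ is the operator norm. The right-hand side is arbitrarily small when $\eta'$ is small and $m$ is large. ∎

Call a sequence in $X$ a *$\delta$-chain* if its steps lie within distance $\delta$ of $\Omega$. Its *$v$-sum* is the sum of $v$ over its steps. Subtracting a constant, assume that $v(0,0)=0$. For $\rho\le\lambda$ put
$$\mu(\rho)=\sup\{|v(x,y)|:|x|,|y|\le\rho\}.$$
By (A1), $\mu(\rho)\to0$ as $\rho\to0$. The following is a variant of Lemmas 2.9 and 2.10 of [9].

**Lemma 3.3** *(i) For each $\eta>0$ and each natural number $\nu$ there are $n_0$ and $\delta>0$ such that every $\delta$-chain with $n_0$ steps and $v$-sum at least $-2$ has $\nu$ consecutive terms of norm less than $\eta$.*

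*(ii) For each $\epsilon>0$ there are $\gamma,\eta_0>0$ with the following property. For each $n$ there is $\delta>0$ such that a $\delta$-chain with at most $n$ steps has $v$-sum less than $-\gamma$ whenever its endpoints have norm at most $\eta_0$ and some term has norm at least $\epsilon$.*

*Proof* A limit of $\delta$-chains of fixed length, as $\delta\to0$, is an $(\Omega)$-program. Since $X$ is compact and $v$ is upper semicontinuous, it suffices to prove both assertions for $(\Omega)$-programs.

Suppose that (i) fails for every length. By (A2), all initial $v$-sums of the offending programs are at least $-2-\bar c$. A diagonal limit has bounded sums and has no $\nu$ consecutive terms of norm less than $\eta$. This contradicts (A3).

For (ii), Lemma 2.10 of [9] gives $\delta_1>0$ with the following property. An $(\Omega)$-program stays within $\epsilon/2$ of $0$ if its endpoints have norm at most $\delta_1$ and its $v$-sum is within $\delta_1$ of the supremum for these endpoints.

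Choose $\eta_0\le\min(\delta_1,\lambda)$ with $\mu(\eta_0)\le\delta_1/2$. A program with endpoints of norm at most $\eta_0$ can be closed by one step and repeated periodically. By (A2), its $v$-sum is therefore at most $\delta_1/2$. If it has a term of norm at least $\epsilon$, its $v$-sum is less than $\delta_1/2-\delta_1$. Take $\gamma=\delta_1/2$. ∎

## 4 Proof of Sufficiency in Theorems 1.1 and 1.2

We treat the two problems together. Let $\epsilon,M,l$ be given, and take $\gamma,\eta_0$ from Lemma 3.3(ii). Choose $\eta>0$ with
$$2\eta\le\min(\lambda,\eta_0,\epsilon),\qquad 2D\mu(2\eta)\le\gamma/4.$$
Take $m,\eta'$ from Lemma 3.2 with $R=\operatorname{diam}X+1$. Take $n_0$ from Lemma 3.3(i), applied to $\eta'/2$ and $\nu=2m+1$. Let $\delta\le\min(1,\eta'/2)$ be small enough for that lemma. It will be decreased below.

Let $x$ be $l$-accessible and $M$-optimal, and let $y$ be a competitor satisfying (1.2). Set $z=x-y$ on $[0,T]$ and $z_t=0$ for $t<0$. For $t>T$, continue $z$ by zero in the fixed endpoint problem, and by rounding towards $0$ in the free endpoint problem. Then $z$ satisfies hypothesis (i), respectively (ii), of Lemma 3.2.

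Call an integer $\alpha\in[l+m,T-l-m]$ *quiet* if $|x_t|\le\eta'/2$ for $|t-\alpha|\le m$. At a quiet time, Lemma 3.2 supplies $z'$. During $[\alpha-D,\alpha]$, the sequence $x-z'$ passes from $x$ to $y$, and $y+z'$ passes from $y$ to $x$. On this interval both have norm at most $2\eta$ and steps in $\Gamma_h$. By (1.1), both switches are admissible.

Let $\alpha<\beta$ be consecutive elements of the set formed by $0$, $T$ and the quiet times, and suppose that $\beta-\alpha\ge D$. Define a competitor $x^{\alpha\beta}$ by switching from $x$ to $y$ just before $\alpha$ and switching back just before $\beta$. The first switch is omitted if $\alpha=0$, and the second if $\beta=T$.

Only the $n$ steps in $J=[\max(\alpha-D,0),\beta]$ are changed. The value of $x^{\alpha\beta}$ on $J$ is at least
$$-2l\|v\|-\gamma/4-n(\mu(\delta)+\delta), \tag{4.1}$$
and the first term can be dropped when both $\alpha$ and $\beta$ are quiet.

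We first bound $\beta-\alpha$. Place as many nonoverlapping blocks of $n_0$ steps as possible in $[\alpha+l,\beta-l]$. There is no quiet time between $\alpha$ and $\beta$, so by Lemma 3.3(i) the $v$-sum of $x$ on each block is less than $-2$. At most $D+2l+n_0$ steps of $J$ remain. Thus the value of $x$ on $J$ is at most
$$-2n/n_0+n\delta+C_1,\qquad C_1=(D+2l+n_0)(\|v\|+2).$$
Require $\mu(\delta)+2\delta\le1/n_0$. Then (4.1) and $M$-optimality give
$$n\le n_0(C_1+M+2l\|v\|+\gamma/4).$$
Hence all gaps $\beta-\alpha$ are bounded by an integer $n_1\ge D$ that does not depend on $\delta$.

Now decrease $\delta$ so that Lemma 3.3(ii) applies to chains with at most $2n_1$ steps, and so that $2n_1(\mu(\delta)+2\delta)\le\gamma/4$. In particular, $\delta<\gamma/2$.

Suppose that $n_1<t<T-n_1$ and $|x_t|>\epsilon$. Then $t$ lies between consecutive quiet times $\alpha,\beta$, at distance greater than $m$ from each. By Lemma 3.3(ii), the $v$-sum of $x$ on $J$ is less than $-\gamma$. By (4.1), passing to $x^{\alpha\beta}$ increases the value by at least $\gamma/2$. This change involves at most $2n_1$ steps, all inside $[t-2n_1,t+n_1]$.

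Changes belonging to times more than $3n_1$ apart can be made simultaneously. Therefore
$$\operatorname{Card}\{t:|x_t|>\epsilon\}\le2n_1+2+2M(3n_1+1)/\gamma.$$
Any integer $L$ exceeding the right-hand side satisfies (a). It also satisfies (b), because each change fits inside a segment of $L$ steps and gains more than $\delta$. ∎

## 5 Auxiliary Results

From now on, $c$ and $C$ denote positive constants that depend only on $A$ and may change from line to line. Intervals consist of integers, and $|I|$ is the cardinality of $I$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the $\ell^2$ product and norm.

A real sequence $w$ is *neutral* if $\langle w,z\rangle=0$ for every loop $z$. Translates and multiples of neutral sequences are neutral.

**Lemma 5.1** *Let $\{x_t\}_{t=0}^T$ have steps in $\Gamma_h$. Assume that*

*(i) for each interval $I\subset[1,T-1]$ there is a neutral $w$ with $\sum_I|x_t-w_t|^2\le\delta|I|$;*

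*(ii) $\sum_I|x_t|^2\le\delta|I|$ for each interval $I=[\tau,T]$ with $\tau\ge1$.*

*Then $x$ is optimal among all sequences with steps in $\Gamma_h$ starting at $x_0$, for the objective functions*
$$u_t(y,y')=-|y'|^2+\delta\,\mathbf 1\{y'=x_{t+1}\}. \tag{5.1}$$

*Proof* Let $x+z$ be a competitor, and split $\{t:z_t\ne0\}$ into maximal intervals. On such an interval $I$, the competitor loses
$$\delta|I|+\sum_I\big(|z_t|^2+2z_t\cdot x_t\big).$$
If $T\in I$, this is nonnegative by (ii). Otherwise $z\mathbf 1_I/h$ is a loop, so $x_t$ may be replaced by $x_t-w_t$ in the sum. The loss is then nonnegative by (i). ∎

We next construct a neutral wave whose amplitude is large but has small mean oscillation on every interval. The model is the logarithm, the standard unbounded function of bounded mean oscillation [6].

**Lemma 5.2** *Let $\omega$ be a hidden eigenvalue of modulus one. There is a neutral sequence $w_t=\operatorname{Re}(\omega^t\xi)$, with $w_0\ne0$, for which the following holds. For each $\theta\in\{0,1/2\}$ and each integer $J\ge0$ there is a real sequence $\Lambda$ such that:*

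*(i) $\Lambda_0=\sum_{j=0}^J(j+1)^{-\theta}$, $\ |\Lambda_t|\le C\Lambda_0$, $\ |\Lambda_t-\Lambda_0|\le C|t|$, and $\|\Lambda\|_2^2\le C2^J$.*

*(ii) For each finite interval $I$ there is a number $\Lambda_I$ with*
$$\sum_I(\Lambda_t-\Lambda_I)^2\le C|I|\big(\log(|I|+1)\big)^{-2\theta}.$$

*(iii) For all $\kappa,h>0$ there is a loop $z$, supported in $|t|\le C2^J$, with $|hz_t-\kappa\Lambda_tw_t|\le C(\kappa+h)$ for all $t$.*

*Proof* Write the Smith normal form over $\mathbb C[s]$ as $Q=U\operatorname{diag}(p_1,\dots,p_k)W$. Here $U(s)$ has rank $k$ at every $s$, the matrix $W$ is unimodular, and each $p_i$ divides $p_k$. By Lemma 3.1(ii), $p_k$ vanishes at $\omega$, say to order $\nu\ge1$.

The range of $Q(\omega)$ is a proper subspace of the range of $U(\omega)$. Choose $\xi=U(\omega)e\ne0$ with $\xi^*Q(\omega)=0$, and multiply $e$ by $i$ if necessary so that $\operatorname{Re}\xi\ne0$. Every loop satisfies $\sum_t\omega^{-t}\xi^*z_t=0$. Taking real parts shows that $w$ is neutral.

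The polynomial vector $F=p_kUe$ equals $QY$, where $Y=W^{-1}\operatorname{diag}(p_k/p_i)e$ is polynomial. For some $\beta\neq0$,
$$F(\omega\exp\zeta)=\beta\zeta^\nu\xi+O(\zeta^{\nu+1}).$$
Thus, if $F=\sum_qF_qs^q$, the moments $\sum_qF_q\omega^qq^j$ vanish for $j<\nu$ and equal $\nu!\beta\xi$ for $j=\nu$.

Choose a real smooth function $\Phi$, supported in $[-1,1]$, such that $\psi=\Phi^{(\nu)}$ satisfies $\psi(0)=1$. Put
$$f^{(j)}_t=\beta^{-1}2^{j\nu}\Phi(t/2^j)\omega^t,\qquad r^{(j)}=\operatorname{Re}\big(Y(S)f^{(j)}\big).$$
Since $Q$ is real, $Q(S)r^{(j)}=\operatorname{Re}(F(S)f^{(j)})$. Taylor's formula and the moment identities give
$$\big|(Q(S)r^{(j)})_t-\psi(t/2^j)w_t\big|\le C2^{-j}\quad\text{for all }t. \tag{5.2}$$

Set $a_j=(j+1)^{-\theta}$ and $\Lambda_t=\sum_{j=0}^Ja_j\psi(t/2^j)$. Assertion (i) holds because $\psi$ is Lipschitz and supported in $[-1,1]$.

For (iii), round $(\kappa/h)\sum_{j\le J} a_jr^{(j)}$ to the nearest integers and apply $Q(S)$. The errors in (5.2) are summable in $j$, which gives the stated bound.

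For (ii), let $2^q\le|I|<2^{q+1}$, fix $t_0\in I$, and put $\Lambda_I=\sum_{q<j\le J}a_j\psi(t_0/2^j)$. Then
$$\|\Lambda-\Lambda_I\|_{\ell^2(I)}\le C\sum_{j\le q}a_j2^{j/2}+C|I|^{1/2}\sum_{j>q}a_j2^{q-j}\le Ca_q|I|^{1/2}.$$
In the last step we used $a_j\le a_q(q-j+1)^{1/2}$ for $j\le q$. ∎

**Corollary 5.3** *In Lemma 5.2, take $\theta=0$. There are $c_1,C_2>0$ such that, whenever $h\le\kappa=c_1\sqrt\delta$ and $N\ge C_22^J$, the sequence $x_t=hz_{t-N}$, $0\le t\le2N$, has zero endpoints and satisfies the hypotheses of Lemma 5.1.*

*Proof* Choose $C_2$ so that $x$ is supported in $[N/2,3N/2]$. By Lemma 5.2(ii) and (iii),
$$\sum_I|x_t-\kappa\Lambda_{I-N}w_{t-N}|^2\le C\kappa^2|I|$$
for every interval $I$. An interval that ends at $2N$ and meets the support of $x$ has at least $N/2$ points, whereas $\|x\|_2^2\le C\kappa^22^J\le C\kappa^2N$. Both hypotheses follow when $c_1$ is small. ∎

## 6 Proof of Necessity in Theorems 1.1 and 1.2

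We work in the model system (1.3), with $l=1$. It suffices to find a fixed $\epsilon>0$ and optimal, $1$-accessible programs of arbitrarily small perturbations for which $|x_t|>\epsilon$ at arbitrarily many times. Indeed, more than $2L+2$ such times violate both (a) and (b).

**Case 1. Some hidden eigenvalue $\omega$ has modulus one.** Let $\Omega_t=\Gamma_h\cap(X\times X)$. Apply Corollary 5.3 with
$$h=\kappa=c_0/(J+1),\qquad \delta=(\kappa/c_1)^2.$$
By Lemma 5.2, $|x_t|\le Cc_0$, so $x$ lies in $X$ when $c_0$ is small. For the objective (5.1), it is optimal in the free endpoint problem, and hence also in the fixed endpoint problem. The zero program is a competitor in both.

As $J\to\infty$, we have $h,\delta\to0$ and $x_{N+t}\to c_0w_t$ for each fixed $t$. Since $\omega^t$ returns arbitrarily close to $1$ infinitely often, $|w_t|>|w_0|/2$ for infinitely many $t$. Both properties therefore fail, with $\epsilon=c_0|w_0|/2$. This completes the proof of Theorem 1.1.

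**Case 2. Some eigenvalue is not an algebraic integer, or some hidden eigenvalue has modulus greater than one.** We first prove the following claim for a suitable $\lambda\le1/4$ and all small $h$.

> $(*)$ There is $x_1\in h\mathbb Z^d$, with $1/2\le|x_1|\le1$, such that no loop $z$ satisfies all of the following: $z_t=0$ for $t\le0$, $\ hz_1=x_1$, and $|hz_t|\le4\lambda$ for $t\ge2$.

Suppose first that some eigenvalue is not an algebraic integer. The values $z_1$ of loops vanishing for $t\le0$ form a subgroup $\mathcal G\subset\mathbb Z^d$. Assume that $\mathcal G=\mathbb Z^d$. Loops eventually vanish, so for large $\nu$ we have
$$A^\nu\mathbb Z^d\subset\sum_{0\le j<\nu}A^j\mathbb Z^d.$$
The group on the right is then finitely generated and $A$-invariant, and it contains $\mathbb Z^d$. By the Cayley–Hamilton theorem, a monic integer polynomial annihilates $A$, which is a contradiction.

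Hence some coordinate vector lies outside $\mathcal G$. Of two lattice points differing by this vector, at least one lies outside $\mathcal G$. This gives $(*)$ with $\lambda=1/4$.

Suppose next that $\omega$ is a hidden eigenvalue with $|\omega|>1$. Choose a unit vector $\xi$ with $\xi^*Q(\omega)=0$. A loop as in $(*)$ satisfies $\sum_t\omega^{-t}\xi^*z_t=0$, and hence
$$|\xi^*x_1|\le4\lambda/(|\omega|-1).$$
Taking $x_1$ on a suitable coordinate axis gives $|\xi^*x_1|\ge1/(2\sqrt d)$. So $(*)$ holds when $\lambda$ is small.

Now fix $\delta\in(0,1)$ and an integer $n\ge2$. Take $T>2n/\delta$ and a small $h$ with $h\sqrt d\le\min(\lambda,\delta)$. There is a nonzero vector $e$ with $Ae\in\mathbb Z^d$. Let $x_0$ be an integer multiple of $he$ with $1/2\le|x_0|\le1$, and take $x_1$ from $(*)$.

Continue by rounding towards a fixed vector of norm $2\lambda$ for $2\le t\le n$, and towards $0$ for $n<t\le T$. Then $x_t\notin B$ for $t\le n$, and $|x_t|\le5\lambda/2$ for $t\ge2$.

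Let $\Omega_t$ consist of $\Gamma_h\cap(B\times B)$ and the step $(x_t,x_{t+1})$. Add the step $(x_0,0)$ to $\Omega_0$, and use the objective (5.1). This is a $\delta$-perturbation, and $(x_0,0,\dots,0)$ is one of its programs.

A program from $x_0$ moves first to $0$ or to $x_1$. In the first case it stays in $B$ until it meets $x$. A meeting would produce a loop forbidden by $(*)$. Such a program therefore collects no reward in (5.1), and its value is at most $0$. The value of $x$, on the other hand, is at least
$$\delta T-n-Tdh^2/4>0.$$

There are finitely many programs from $x_0$, so an optimal one exists. It must move to $x_1$, and it is then forced to follow $x$ up to time $n$. Since $n$ is arbitrary, $(S_{\rm free})$ fails with $\epsilon=\lambda$. Theorem 1.2 is proved. ∎

## 7 Proof of Theorem 2.1

**Lower bounds.** Let $x_t=0$ for $t<N$. Choose $x_N\in h\mathbb Z^d$ with $\sqrt\delta/2\le|x_N|\le\sqrt\delta$, and then round towards $0$. Lemma 5.1 applies with $w=0$, so $\Delta\ge\sqrt\delta/2$. It remains to treat large $N$ in the two cases where $g$ is unbounded.

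If a hidden eigenvalue has modulus one, apply Corollary 5.3 with the largest admissible $J$. This gives
$$\Delta\ge\kappa\big((J+1)|w_0|-C\big)\ge c\sqrt\delta\log N.$$

If $A$ has a transcendental eigenvalue, then $k<d$. There is a nonzero real polynomial vector $\sum_j w_js^j$ whose transpose annihilates $Q$. Its coefficients form a finitely supported neutral sequence $w$. Translate and normalize it so that $|w_N|=1$. For large $N$, its support lies in $[1,3N/2]$.

Starting from $x_0=0$, round towards $\kappa w_t$, where $\kappa=c\sqrt{\delta N}$. Hypothesis (i) of Lemma 5.1 holds because the rounding errors are at most $h\sqrt d/2$. For the same reason, hypothesis (ii) holds on final intervals that miss the support of $w$. Every other final interval $I$ has at least $N/2$ points, and
$$\sum_I|x_t|^2\le2\kappa^2\|w\|_2^2+dh^2|I|/2\le\delta|I|$$
when $c$ is small. Hence $\Delta\ge c\sqrt{\delta N}$.

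**Upper bounds.** Let $x$ be optimal, and extend it by zero. Comparison with the zero program gives
$$\|x\|_2^2\le4\delta N. \tag{7.1}$$
This settles the transcendental case, and also every bounded range of $N$. Assume that $k=d$ and that $N$ is large.

Let $r$ be a real sequence supported in an interval of $n$ points whose $D$-neighbourhood lies in $[1,2N-1]$. Put $y=Q(S)r$. We claim that
$$|\langle x,y\rangle|\le C\sqrt{\delta n}\,\|y\|_2. \tag{7.2}$$

For $\tau\in\mathbb R$, round each coordinate of $\tau r$ at random to an adjacent point of $h\mathbb Z$, preserving its mean and leaving zeros unchanged. Apply $Q(S)$ and call the result $z$. Then $x+z$ is a competitor that differs from $x$ in at most $n+D+1$ steps. Optimality gives
$$2\langle x,z\rangle+\|z\|_2^2\ge-2\delta(n+D+1).$$
We have $\mathbb Ez=\tau y$ and $\|z-\tau y\|_2^2\le Ch^2n\le C\delta n$. Taking expectations yields
$$\tau^2\|y\|_2^2+2\tau\langle x,y\rangle+C\delta n\ge0\quad\text{for all }\tau,$$
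and (7.2) follows.

Put $p=\det Q$. For each nonzero root $\omega$ of $p$ define
$$f_{\omega,n}(s)=\begin{cases}(s/\omega)^n,&|\omega|>1,\\ (\omega/s)^n,&|\omega|<1,\\ n^{-1}\sum_{q=0}^{n-1}(s/\omega)^q,&|\omega|=1.\end{cases}$$
Then $f_{\omega,n}(\omega)=1$, and $|f_{\omega,n}|\le1$ on the unit circle. Set $\varphi_{-1}=1$ and
$$\varphi_j=1-\prod_\omega(1-f_{\omega,2^j}),\qquad j\ge0,$$
where the nonzero roots are repeated according to multiplicity.

Each $\varphi_j$ is a real Laurent polynomial whose exponents are bounded in modulus by $C2^j$. In the ring of Laurent polynomials, $1-\varphi_j$ is divisible by $p$. On the unit circle, $|\varphi_j|\le C\sum_\omega|f_{\omega,2^j}|$ for $j\ge0$. Parseval's identity therefore gives
$$\|\varphi_j\|_2\le C2^{-j/2}. \tag{7.3}$$
If no root has modulus one, the right-hand side of (7.3) can be replaced by $C2^{-j}$.

Fix a unit vector $e\in\mathbb R^d$, and put $y^{(j)}=s^{-N}(\varphi_{j-1}-\varphi_j)e$ for $j\ge0$. Since $Q\operatorname{adj}Q=pI$, we can write $y^{(j)}=Q(S)r^{(j)}$ with $r^{(j)}$ real and supported within distance $C2^j$ of $N$. Thus (7.2) applies for $0\le j\le J$, where $J$ can be chosen with $cN\le2^J\le N$. We have
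$$x_N\cdot e=\sum_{j=0}^J\langle x,y^{(j)}\rangle+\langle x,s^{-N}\varphi_Je\rangle.$$

By (7.1) and (7.3), the last term has modulus at most $C\sqrt\delta$. By (7.2) and (7.3), so does each term of the sum. Hence $|x_N|\le C\sqrt\delta\log N$.

If no hidden eigenvalue has modulus one, the $j$th term has modulus at most $C\sqrt\delta\,2^{-j/2}$. In that case $|x_N|\le C\sqrt\delta$. ∎

## 8 Proofs of Theorems 2.2 and 2.3

*Proof of Theorem 2.2* If $a$ has another conjugate $\omega$ with $|\omega|>1$, set $q_t=\operatorname{Re}\omega^{-t}$. If $a$ is transcendental, the only loop is zero, and we set $q_t=2^{-t}$. In both cases $q$ is neutral and summable over $t\ge1$. It has infinitely many nonzero terms with $t\ge1$, since $q_t$ and $q_{2t}$ cannot both vanish.

The predecessors of any point under $\Gamma_h$ form a coset of $(h/|a|)\mathbb Z$. Given $m$, we can therefore construct backwards a program $y$ in $[-1,1]$ such that
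$$y_t=0\ \ (t>m),\qquad |y_t-\operatorname{sign}q_t|\le h\ \ (1\le t\le m),\qquad |y_0|\le h.$$
Put $x_0=y_0$. For every $T$, the minimal cost is at most $m$.

Every sufficiently long program from $x_0$ with cost at most $m$ visits $0$. Otherwise, since each state has finitely many successors, König's lemma gives an infinite program of finite cost that avoids $0$. It tends to $0$, so eventually $x_{t+1}=ax_t$. This is impossible for $|a|>1$.

Thus, for large $T$, an optimal program $x$ visits $0$, and by optimality it remains there. Extend it by zero for $t>T$. Then $(x-y)/h$, extended by zero to negative times, is a loop. Hence
$$\sum_{t\ge1}|q_t|(1-|x_t|)\le\sum_{t\ge1}(|q_t|-q_tx_t)=\sum_{t\ge1}(|q_t|-q_ty_t)\le h\sum_{t\ge1}|q_t|+\sum_{t>m}|q_t|.$$
For small $h$ and large $m$, the right-hand side is less than half of each of the first $n$ nonzero numbers $|q_t|$. At those $n$ times, $|x_t|>1/2$. ∎

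*Proof of Theorem 2.3* We first show that a loop $z$ whose set of nonzero terms is an interval $I$ satisfies
$$\|z\|_2^2\ge c|I|/\log(|I|+1). \tag{8.1}$$
The argument is Lenstra's gap principle [7].

Put $n_t=z_{t+1}-az_t\in\mathbb Z$ and $E=\sum_t|n_t|$. Then $E\le\sum_t n_t^2\le C\|z\|_2^2$. The first and last nonzero terms $n_t$ are $|I|$ apart, so $E\ge2$. Let $p<p'$ be consecutive indices of nonzero terms. Then $p+1\in I$ and
$$0\ne z_{p+1}=\sum_{t\le p}a^{p-t}n_t=-\sum_{t\ge p'}a^{p-t}n_t.$$

Let $\sigma$ range over the complex embeddings and the finite places of $\mathbb Q(a)$, normalized so that the product formula holds. Estimate $|z_{p+1}|_\sigma$ by the first sum if $|a|_\sigma\le1$, and by the second otherwise. This gives
$$|z_{p+1}|_\sigma\le E_\sigma\max(1,|a|_\sigma)^{-(p'-p)},$$
where $E_\sigma=E$ at embeddings and $E_\sigma=1$ at finite places. By the product formula,
$$1\le E^{\deg a}\mathcal M^{-(p'-p)},\qquad \mathcal M=\prod_\sigma\max(1,|a|_\sigma).$$

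The number $a$ is real and irrational, so it is neither zero nor a root of unity. By Kronecker's theorem, $\mathcal M>1$. Hence $p'-p\le C\log E$. There are at most $E$ such gaps, so $|I|\le CE\log E$. This implies (8.1).

Apply Lemma 5.2 with $\theta=1/2$ and $\kappa=c_2h$, where $c_2$ is small. Choose $J$ with $cN\le 2^J\le N$ so that the resulting loop is supported in $|t|<N$. Relabel the time interval as $[-N,N]$. Let $x$ be $h$ times this loop, and put $b_t=x_t-\kappa\Lambda_tw_t$. Then $|b_t|\le Ch$. Since $\Lambda_0$ has order $\sqrt{\log N}$, the stated bounds on $x$ hold for large $N$.

Any other competitor has the form $x+h\sum z$, where each loop $z$ is nonzero exactly on an interval $I$, and these intervals are disjoint. Because $w$ is neutral, each $z$ changes the cost by
$$h^2\|z\|_2^2+2h\kappa\sum_Iz_t(\Lambda_t-\Lambda_I)w_t.$$
By the Cauchy–Schwarz inequality, Lemma 5.2(ii) and (8.1), this is at least $(1-Cc_2)h^2\|z\|_2^2$. It is positive when $c_2$ is small, so $x$ is the unique solution. ∎

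**Remark 8.1** Consider (1.3) with $a=\sqrt2$ and $\Omega_t=\Gamma_h\cap(X\times X)$. For small $h$, choose $y_1\in(h/\sqrt2)\mathbb Z\cap[1/2,1]$ and a predecessor $y_0$ with $|y_0|\le h$. Put $y_t=0$ for $t\ge2$. Every program $x$ with the same endpoints satisfies
$$\sum_{t\ge1}(-\sqrt2)^{-t}x_t=-y_1/\sqrt2,$$
and so $\max_t|x_t|>1/10$. Thus a boundary layer can be unavoidable even though $(S_{\rm fix})$ holds and both endpoints are within $h$ of the turnpike.
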